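# How Many Bin-Packing Cuts Does Capacitated Network Design Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the aggregated formulation of the *Capacitated Network Design* (CND) problem due to Benhamiche, Mahjoub, Perrot and Uchoa. We ask how many valid inequalities it needs on an arc with $n$ commodities when no variables are added. Three inequalities ensure that commodities to which the integer model gives $y$ modules fit in at most $3y/2$ modules. We construct demands for which any factor below $3/2$ requires $2^{n-O(\sqrt n\log n)}$ inequalities, whereas $2^n$ inequalities make the model exact. On an explicit network, the same lower bound holds for every branch-and-cut algorithm that uses single-arc cuts and branches on single variables. We also show that exactness takes $2^{n-\Theta(\log n)}$ inequalities in the worst case, already with three demand values. Finally, the worst-case additive error of the best $M$ inequalities is $\Theta(n/\log M)$ for $2\le M\le 2^{n/\log n}$.

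*Keywords:* Capacitated Network Design, Bin-Packing, Relaxation Complexity, Branch-and-Cut.

## 1 Introduction

In an optical network, capacity is bought in modules of a fixed size. A traffic demand follows one path and must fit inside one module on each link of that path. The CND problem asks for a routing and a placement of modules of least cost.

More precisely, let $G=(V,A)$ be a bidirected graph and $K$ a set of $n$ commodities. Commodity $k$ sends $D^k$ units from $o_k$ to $d_k$, where $0<D^k\le C$. Up to $|W|$ modules of capacity $C$ may be bought on the arc $ij$, at cost $c_{ij}$ each. An arc used by a set $S\subseteq K$ needs $BP(S)$ modules, where $BP(S)$ is the Bin-Packing optimum for the demands of $S$.

Benhamiche, Mahjoub, Perrot and Uchoa [2,3] proposed an aggregated model, which records only the commodities and the number of modules on each arc. They recover the packing constraints through valid inequalities for the *Bin-Packing Function* polyhedron $Q$. In the experiments of [2], at most 15 such cuts were needed per instance. It is natural to hope that further classes of facets would give a small model with a good guarantee.

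We determine how far this approach can go. The inequalities may be arbitrary and may depend on the demands. Integrality is enforced at no charge, but no variables may be added.

- The capacity constraint and two inequalities of [2] underestimate $BP$ by a factor of at most $3/2$. For some demands, any smaller factor requires $2^{n-O(\sqrt n\log n)}$ inequalities (Theorem 3.4). This is our main result.
- An exact model needs $O(n)$ inequalities when the demands take two values. It may need $2^n/n^{O(1)}$ when they take three values (Theorem 4.3).
- For $2\le M\le 2^{n/\log n}$, the best $M$ inequalities miss $\Theta(n/\log M)$ modules in the worst case (Theorem 4.4).
- For fixed $|W|\ge 3$, there is a network with optimum 3 on which branch-and-cut needs $2^{n-O(\sqrt n\log n)}$ cuts to raise its bound above 2. Here cuts involve one arc and branching is on single variables (Theorem 5.1).

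The size of integer programs without additional variables was studied by Jeroslow [9] and by Kaibel and Weltge [10]. Our lower bounds use an averaged form of their hiding set argument. Exponential bounds are known for linear descriptions and approximations of knapsack polytopes [5,15,17]. These concern fractional points and do not apply here, since one inequality describes the integer points of a knapsack.

The closest results we know come from voting games. Olsen, Kurz and Molinero [14] construct monotone families of sets that need $2^{n-o(n)}$ inequalities. The sets that fit in two modules are more special, because replacing a commodity by a smaller one preserves feasibility. For families with such an order, Kurz [11] gives an explicit bound of order $2^{n/2}/n^2$, as well as a counting argument. Neither applies to Bin-Packing. In particular, there are only $2^{O(n^2)}$ functions $BP$, since each is determined by one threshold function. We know of no earlier lower bound of this kind for $Q$.

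Section 2 sets up the model. Section 3 treats the factor $3/2$, and Section 4 treats exact models and additive errors. Section 5 draws the consequences for branch-and-cut.

## 2 Aggregated formulation and valid inequalities

Without its Bin-Packing constraints, the aggregated formulation reads

$$\min \sum_{ij\in A}c_{ij}y_{ij}$$

$$\sum_{j}x^k_{ji}-\sum_{j}x^k_{ij}=\begin{cases}1,& i=d_k,\\ -1,& i=o_k,\\ 0,&\text{otherwise,}\end{cases}\qquad \forall k\in K,\ \forall i\in V,\tag{1}$$

$$\sum_{k\in K}D^kx^k_{ij}\le Cy_{ij},\qquad\forall ij\in A,\tag{2}$$

$$x^k_{ij}\in\{0,1\},\quad y_{ij}\in\{0,\dots,|W|\},\qquad\forall k\in K,\ \forall ij\in A.\tag{3}$$

Until Section 5 we work on one arc, and drop both the index $ij$ and the bound $|W|$. We write $\chi^S$ for the incidence vector of $S$, and set $x(S)=\sum_{k\in S}x^k$ and $D(S)=\sum_{k\in S}D^k$. The symbol $\log$ denotes the binary logarithm. Let

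$$X=\{(\chi^S,y): S\subseteq K,\ y\in\mathbb Z_+,\ y\ge BP(S)\},\qquad Q=\mathrm{conv}(X).$$

The two classes of inequalities introduced in [2] are

$$x(S)\le y+p,\qquad\text{where } p\ge |S|-BP(S),\tag{4}$$

$$x(S)\le qy,\qquad\text{where no module can hold } q+1 \text{ commodities of } S.\tag{5}$$

A *system* is a finite set of linear inequalities valid for $Q$. It *accepts* a pair $(S,y)$, with $S\subseteq K$ and $y\in\mathbb Z_+$, if $(\chi^S,y)$ satisfies all of them. Its *ratio* is the least $\rho$ such that $BP(S)\le\rho y$ for all accepted pairs. Its *error* is the largest value of $BP(S)-y$ over accepted pairs. A system with error zero is *exact*. For instance, the $2^n$ inequalities (4) with $p=|S|-BP(S)$ form an exact system.

The following observation limits what a single inequality can cut off.

**Lemma 2.1** *Let $\mathcal F$ be a nonempty family of subsets of $K$, and let $y\in\mathbb Z_+$. Suppose that a random set $U\subseteq K$ satisfies*

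$$\mathbb E\,\chi^U=\frac1{|\mathcal F|}\sum_{S\in\mathcal F}\chi^S\qquad\text{and}\qquad \mathbb E\,BP(U)\le y.$$

*Then no inequality valid for $Q$ is violated by all the points $(\chi^S,y)$, $S\in\mathcal F$.*

**Proof.** The point $(\mathbb E\,\chi^U,\mathbb E\,BP(U))$ lies in $Q$, and increasing its last coordinate keeps it in $Q$. So the average of the points $(\chi^S,y)$ lies in $Q$. An inequality violated by all these points would be violated by their average. □

## 3 The ratio 3/2

### 3.1 Three inequalities suffice

For $q=1,2$, let $K_q=\{k\in K: D^k>C/(q+1)\}$. Consider the capacity constraint together with two inequalities (5):

$$\sum_{k\in K}D^kx^k\le Cy,\qquad x(K_1)\le y,\qquad x(K_2)\le 2y.\tag{6}$$

The next proposition is a variant of the classical analyses of First Fit Decreasing [16] and of the bound $L_2$ of Martello and Toth [13].

**Proposition 3.1** *For all demands, system (6) has ratio at most $3/2$.*

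**Proof.** Let $(S,y)$ be accepted with $S\ne\emptyset$, so that $y\ge1$. Pack $S$ by First Fit Decreasing, and suppose that this uses $B$ modules with $2B\ge 3y+1$. Then $B\ge2$. Stop just after the last module has been opened, by a demand $s$ say. All packed demands are at least $s$, and each of the first $B-1$ modules has load greater than $C-s$.

If $s\le C/3$, then

$$D(S)>C+(B-2)(C-s)\ge (2B-1)C/3\ge yC,$$

which contradicts (6).

If $s>C/3$, all packed commodities lie in $K_2$, and each module holds one or two of them. Suppose that $p$ of the first $B-1$ modules hold one. The number of packed commodities is $2B-1-p\ge 3y-p$. It is at most $2y$, so $p\ge y$. These $p$ single commodities have demands greater than $C-s$ and at least $s$. They therefore lie in $K_1$, and $p\le y$. Thus $p=y$, and at least $y$ other commodities are packed. This gives $D(S)>y(C-s)+ys=yC$, again a contradiction. □

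### 3.2 A smaller ratio needs $2^{n-o(n)}$ inequalities

Fix integers $d\ge2$ and $r\ge1$. For $j=1,\dots,d$, set

$$N=2rd^2,\qquad a_j=1+jN+j^2N^2,$$

and let

$$L=\sum_{j=1}^d a_j,\qquad T=2(r+1)L,\qquad C=dT-L+1.$$

We take the following $2rd+d+2$ commodities:

- for each $j$, a *group* $G_j$ of $2r$ commodities of demand $a_j$;
- for each $j$, a *key* of demand $T-(r+1)a_j$;
- two *blockers*, of demands $C-T$ and $T+1$.

All demands lie in $(0,C]$. A set is *balanced* if it consists of both blockers, all keys, and exactly $r$ commodities of each group. In a balanced set, the blockers have total demand $C+1$ and the other commodities have total demand $dT-L=C-1$. The whole set thus has demand $2C$.

The numbers $a_j$ are chosen for two properties. None of them is an average of the others, by the convexity idea of Behrend [1]; such sets were used for Bin-Packing in [8]. On the other hand, any collection of slightly more than $6\log d$ of them contains two subsets with equal sums.

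**Lemma 3.2** *Every balanced set $S$ has $BP(S)=3$.*

**Proof.** Three modules suffice: one for each blocker and one for the rest.

Suppose that two modules suffice. Both are then full, and they separate the blockers. The commodities packed with the blocker $C-T$ have total demand exactly $T$. They include a key, because $rL<T$. They include only one key, because every key exceeds $T/2$. Let this be key $j$, and let $b_i\le r$ be the number of commodities of $G_i$ in the same module. Then

$$\sum_i b_ia_i=(r+1)a_j.$$

The numbers $\sum_i b_i$, $\sum_i ib_i$, $r+1$ and $(r+1)j$ are all smaller than $N$. Comparing the two lowest digits in base $N$, and then what remains, gives

$$\sum_i b_i=r+1,\qquad \sum_i ib_i=(r+1)j,\qquad \sum_i i^2b_i=(r+1)j^2.$$

Hence $\sum_i b_i(i-j)^2=0$. So $b_j=r+1$, contradicting $b_j\le r$. □

Let $\ell=\lceil 6\log(2d)\rceil$. We say that $S$ and $S'$ *differ in* $G_j$ if $S\cap G_j\ne S'\cap G_j$.

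**Lemma 3.3** *If two balanced sets $S,S'$ differ in at least $\ell$ groups, then there are sets $U,U'$ with*

$$\chi^U+\chi^{U'}=\chi^S+\chi^{S'},\qquad BP(U)\le2,\qquad BP(U')\le2.$$

**Proof.** Let $J$ be the set of indices of these groups. For $I\subseteq J$, the triple $(|I|,\sum_{j\in I}j,\sum_{j\in I}j^2)$ takes at most

$$(d+1)(d^2+1)(d^3+1)\le 8d^6<2^{\ell}$$

values. So two distinct subsets of $J$ have the same triple. Removing their intersection leaves disjoint nonempty sets $I,I'$ with $\sum_{j\in I}a_j=\sum_{j\in I'}a_j$.

For $j\in J$, both $(S\setminus S')\cap G_j$ and $(S'\setminus S)\cap G_j$ are nonempty. For each $j\in I$, move one commodity of $(S'\setminus S)\cap G_j$ from $S'$ to $S$. For each $j\in I'$, move one commodity of $(S\setminus S')\cap G_j$ from $S$ to $S'$. Call the resulting sets $U$ and $U'$. The sum of the incidence vectors is unchanged, and $D(U)=D(U')=2C$.

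Pick $j\in I$. The set $U$ contains $r+1$ commodities of $G_j$. Together with key $j$ and the blocker $C-T$, they fill one module exactly. The rest of $U$ fills a second module. The same argument applies to $U'$, with $j\in I'$. □

**Theorem 3.4** *For every large $n$, there are $n$ integer demands and a capacity $C=O(n^6)$ such that every system with ratio smaller than $3/2$ has at least $2^{n-O(\sqrt n\log n)}$ inequalities.*

**Proof.** Let $d=\lfloor\sqrt n\rfloor$, and let $r$ be the largest integer with $2rd+d+2\le n$. Then $r=O(\sqrt n)$ and $2rd=n-O(\sqrt n)$. Also $a_j=O(n^4)$, which gives $C=O(n^6)$. Pad the construction to $n$ commodities with demands equal to 1. These belong to no balanced set.

Put $\beta=\binom{2r}{r}$, so that there are $\beta^d$ balanced sets. By Lemma 3.2, a system with ratio below $3/2$ cuts off $(\chi^S,2)$ for each of them.

Suppose that one inequality cuts off these points for both $S$ and $S'$. Then $S$ and $S'$ differ in fewer than $\ell$ groups. Otherwise, choosing one of the two sets of Lemma 3.3 at random would contradict Lemma 2.1. Hence one inequality serves at most $2^d\beta^\ell$ balanced sets, and the system has at least $\beta^{d-\ell}2^{-d}$ inequalities. Since $2^{2r}/(2r+1)\le\beta\le2^{2r}$,

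$$\log\left(\beta^{d-\ell}2^{-d}\right)\ge 2rd-d\log(2r+1)-2r\ell-d=n-O(\sqrt n\log n).\tag{7}$$

□

## 4 Exact systems and additive errors

### 4.1 Exact systems

We begin with two upper bounds. Part (i) restates the known integer rounding property for two item sizes [12]. Part (ii) uses an asymmetric covering code, in the sense of [4].

**Proposition 4.1**

(i) *If the demands take two values, there is an exact system with at most $2n+2$ inequalities.*

(ii) *For all demands, there is an exact system with at most $2^n(2\ln n+1)/n$ inequalities.*

**Proof.** (i) Let $G_1,G_2$ be the two classes of commodities. Let $P$ be the convex hull of the integer vectors $b\in[0,n]^2$ such that $b_1$ demands of the first value and $b_2$ of the second fit in one module. This polygon has at most two vertices on each vertical line, hence at most $2n+2$ edges.

An edge inequality $\alpha_1b_1+\alpha_2b_2\le\gamma$ gives the valid inequality $\alpha_1x(G_1)+\alpha_2x(G_2)\le\gamma y$. If all these accept $(S,y)$, then $(|S\cap G_1|,|S\cap G_2|)\in yP$. A lattice polygon has a unimodular triangulation, so every integer point of $yP$ is a sum of $y$ integer points of $P$. Thus $BP(S)\le y$.

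(ii) For $R\subseteq K$, let $E(R)=\{k\notin R: BP(R\cup\{k\})>BP(R)\}$. Consider

$$y\ge BP(R)+\frac1n\,x(E(R))-(n+1)\big(|R|-x(R)\big).\tag{8}$$

At $x=\chi^S$, the right-hand side is at most 0 if $R\not\subseteq S$, and at most $BP(S)$ if $R\subseteq S$. So (8) is valid.

Let $\mathcal R$ be a family such that every nonempty $S'\subseteq K$ has an element $k$ with $S'\setminus\{k\}\in\mathcal R$. Given $S\neq\emptyset$, take a minimal $S'\subseteq S$ with $BP(S')=BP(S)$, and take $R=S'\setminus\{k\}\in\mathcal R$. Then $BP(R)=BP(S)-1$ and $k\in E(R)$. At $\chi^S$, inequality (8) forces $y>BP(S)-1$. Hence the inequalities (8) for $R\in\mathcal R$ form an exact system.

To build $\mathcal R$, select each subset of $K$ independently with probability $\theta=2\ln n/n$. Then add one set for each $S'$ that is not yet served. The expected size is at most $\theta2^n+(2-\theta)^n\le 2^n(2\ln n+1)/n$. □

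With three demand values, the bound in (ii) is tight up to a polynomial factor. We take $C=161$ and the values $a=(13,31,37)$. The *type* of a set is the vector $b\in\mathbb Z_+^3$ counting its commodities of each value. As in the classical example with capacity 30 and sizes 6, 10 and 15, the obstruction is that no module can have load $C-1$. We need in addition that each value be coprime to $C=7\cdot23$.

**Lemma 4.2** *Let $S$ have type $b$, and let $y$ be an integer.*

(i) *If $a\cdot b=161y-1$, then $BP(S)>y$.*

(ii) *If $a\cdot b=161y$ and $b$ lies in the cone spanned by $P_1=(1,0,4)$, $P_2=(0,4,1)$ and $P_3=(10,1,0)$, then $BP(S)=y$.*

**Proof.** (i) A packing in $y$ modules would contain a module of load 160. The three values are congruent to 1 modulo 6, so the number of commodities in this module is congruent to 4. This number lies between 5 and 12, and therefore equals 10. Subtracting 13 from each demand writes 30 as a nonnegative integer combination of 18 and 24, which is impossible.

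(ii) We have $a\cdot P_i=161$ for each $i$, and $|\det(P_1,P_2,P_3)|=161$. The lattice $\{z\in\mathbb Z^3: a\cdot z\equiv0 \pmod{161}\}$ has index 161, so the $P_i$ form a basis of it. Thus $b$ is a nonnegative integer combination of the $P_i$. This packs $S$ in full modules. □

**Theorem 4.3** *For $C=161$ and every large $n$, there are $n$ demands in $\{13,31,37\}$ such that every exact system has at least $2^n/n^{O(1)}$ inequalities.*

**Proof.** Let $m=\lfloor n/3\rfloor$, and let $G_i$ consist of $m$ commodities of demand $a_i$, for $i=1,2,3$. The remaining commodities, at most two, have demand 13 and are not used.

Take $b_2=b_3=\lfloor m/2\rfloor$. Choose $b_1$ between $\lfloor m/2\rfloor$ and $\lfloor m/2\rfloor+160$ so that $a\cdot b=161y_0-1$ for an integer $y_0$. There are $\Omega(2^n/n^{3/2})$ sets $S\subseteq G_1\cup G_2\cup G_3$ of type $b$. By Lemma 4.2(i), an exact system cuts off $(\chi^S,y_0)$ for each of them.

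The vector $(1,1,1)=(31P_1+37P_2+13P_3)/161$ is interior to the cone of Lemma 4.2. For large $m$, this cone therefore contains every vector within distance 161 of $b$.

Let $S,S'$ have type $b$, and suppose that $h=|(S\setminus S')\cap G_i|\ge161$ for some $i$. The set $Z=(S\triangle S')\cap G_i$ has $2h$ elements. Choose $\alpha\in\{1,\dots,160\}$ with $\alpha a_i\equiv1\pmod{161}$, and put $\alpha'=161-\alpha$. Define a random set $U$ as follows.

- Outside $Z$, it agrees with $S$ or with $S'$, each with probability $1/2$.
- Inside $Z$, it is a uniformly random subset of size $h+\alpha$ with probability $\alpha'/161$, and of size $h-\alpha'$ with probability $\alpha/161$.

Then $\mathbb E|U\cap Z|=h$, so $\mathbb E\,\chi^U=(\chi^S+\chi^{S'})/2$. The type of $U$ is $b+\alpha e_i$ or $b-\alpha'e_i$, where $e_i$ is the $i$-th unit vector. In both cases 161 divides $D(U)$, and Lemma 4.2(ii) gives

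$$\mathbb E\,BP(U)=\frac{\mathbb E\,D(U)}{161}=\frac{a\cdot b}{161}<y_0.$$

By Lemma 2.1, no valid inequality cuts off both $(\chi^S,y_0)$ and $(\chi^{S'},y_0)$.

Consequently, two sets of type $b$ served by the same inequality satisfy $|S\triangle S'|\le960$. One inequality thus serves at most $(n+1)^{960}$ of them, and the bound follows. □

Together with Proposition 4.1(ii), this shows that the worst-case size of a smallest exact system is $2^{n-\Theta(\log n)}$. We have not tried to optimize the polynomial factor.

### 4.2 Additive errors

The examples above lose a single module. We now show that much smaller systems must lose many.

**Theorem 4.4** *Let $n,M\ge2$ be integers.*

(i) *For all demands, some system with at most $M$ inequalities has error $O(n/\log M+\log n)$.*

(ii) *For some $n$ demands, every system with at most $M$ inequalities has error at least*

$$\frac{n}{432\lceil32\log M\rceil}-2.$$

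*In particular, for large $n$ and $M\le2^{n/\log n}$, the worst-case error of the best such system is $\Theta(n/\log M)$.*

**Proof.** (i) We apply linear grouping [6] to the dual of the Gilmore–Gomory relaxation. The error never exceeds $n$, so we may assume $M\ge4$. Let $g=\lfloor(\log M)/2\rfloor$. Sort $K$ by nondecreasing demand, and split it into at most $g$ consecutive blocks of at most $\lceil n/g\rceil$ commodities.

Consider the vectors $\pi$ that are nondecreasing in this order, are constant on blocks, and take values in $\{0,1/g,\dots,1\}$. There are at most $\binom{2g}{g}\le M$ of them. Our system consists of those inequalities $\sum_k\pi_kx^k\le y$ that are valid for $Q$.

Hoberg and Rothvoss [7, Theorem 2] proved that the Bin-Packing optimum exceeds the Gilmore–Gomory value by an additive term at most logarithmic in that value. By duality, every $S\subseteq K$ therefore admits $\lambda\in\mathbb R_+^S$ such that

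$$BP(S)\le\sum_{k\in S}\lambda_k+O(\log n),$$

and such that $\sum_k\lambda_kz_k\le1$ for all $z\in\mathbb Z_+^S$ with $\sum_kD^kz_k\le C$.

For $k\in K$, let $\hat\lambda_k=\max\{\lambda_l: l\in S,\ D^l\le D^k\}$, where an empty maximum is 0. This vector is nondecreasing and is at least $\lambda$ on $S$. Its sum over any set that fits in a module is at most 1. To see this, replace each commodity by one attaining its maximum, which is allowed since $z$ may have entries above 1. In particular $\hat\lambda\in[0,1]^K$.

On each block, let $\pi$ be the smallest value of $\hat\lambda$, rounded down to a multiple of $1/g$. Since $\pi\le\hat\lambda$, the inequality of $\pi$ is valid and belongs to the system. The variations of $\hat\lambda$ within the blocks add up to at most 1, so

$$\sum_{k\in K}(\hat\lambda_k-\pi_k)\le\lceil n/g\rceil+n/g.$$

If $(S,y)$ is accepted, we obtain $y\ge\sum_{k\in S}\pi_k\ge BP(S)-2n/g-O(\log n)$.

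(ii) Let $d=\lceil32\log M\rceil$ and $m=48\lfloor n/(432d)\rfloor$. We may assume $m>0$. Set $C=24d$ and $p_j=8d+3j-2$ for $j=1,\dots,d$. A *$p$-pair* consists of two commodities, of demands $p$ and $C-1-p$.

For each $j$ and each $p\in\{p_j,p_j+1\}$, take $2m$ disjoint $p$-pairs. Add $dm$ *fillers* of demand 2. This gives $9dm\le n$ commodities, and any others are not used. For $\sigma\in\{0,1\}^d$, let $S_\sigma$ consist of all fillers and all $(p_j+\sigma_j)$-pairs, $j=1,\dots,d$.

We first bound $BP(S_\sigma)$ from below. The demands in pairs lie in $[8d+1,11d-1]\cup[13d,16d-2]$, so a module holds at most two of them. No two of those in $S_\sigma$ add up to $C$, because no two of the values $p_j+\sigma_j$ differ by 1.

Give each filler weight 1, and each member $k$ of a pair weight $D^k+1/2$. In a module packed from $S_\sigma$, the pair members have total demand $C-w$ for an integer $w\ge1$. The weight of the module is then at most $C-w+1+\lfloor w/2\rfloor\le C$. The total weight of $S_\sigma$ is $2dmC+dm$, so

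$$BP(S_\sigma)\ge2dm+m/24.\tag{9}$$

Now let $y_0=2dm+m/48+1$. Fix a valid inequality, and let $\Gamma$ be the set of $\sigma$ for which it cuts off $(\chi^{S_\sigma},y_0)$. Assume $\Gamma\ne\emptyset$. Let $\mu$ be the average of $\Gamma$, and put $\delta=\sum_j|2\mu_j-1|$. We claim that $\delta>d/4$.

Round $2m\mu_j$ at random to a neighbouring integer $Y_j$, preserving its mean. Let $U$ consist of all fillers and, for each $j$, a uniformly random choice of $Y_j$ of the $(p_j+1)$-pairs and $2m-Y_j$ of the $p_j$-pairs. Then $\mathbb E\,\chi^U$ is the average of $\chi^{S_\sigma}$ over $\Gamma$.

A $p$-pair, a $(p+1)$-pair and a filler fit in two modules, since

$$(p+1)+(C-1-p)=C\qquad\text{and}\qquad p+(C-2-p)+2=C.$$

For each $j$, use this packing $m-|Y_j-m|$ times, and give every remaining pair its own module. This takes $2dm$ modules and leaves $\sum_j|Y_j-m|$ fillers, which we pack $12d$ to a module. As $m$ is an integer, $Y_j-m$ does not change sign, so $\mathbb E|Y_j-m|=m|2\mu_j-1|$. Hence

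$$\mathbb E\,BP(U)\le2dm+1+\frac{m\delta}{12d}.$$

If $\delta\le d/4$, this is at most $y_0$, contradicting Lemma 2.1. The claim follows.

The binary entropy function satisfies $H(t)\le1-(2t-1)^2/2$. Subadditivity of entropy and the Cauchy–Schwarz inequality give

$$\log|\Gamma|\le\sum_jH(\mu_j)\le d-\frac{\delta^2}{2d}<d-\frac d{32}.$$

Since $M\le2^{d/32}$, a system with at most $M$ inequalities accepts some pair $(S_\sigma,y_0)$. By (9), its error is at least $m/48-1\ge n/(432d)-2$. □

## 5 Consequences for branch-and-cut

A branch-and-cut algorithm does not need to cut off every infeasible point. It can choose its cuts after seeing the network and the costs, and it can use cuts that are valid only locally. We show that the bound of Theorem 3.4 still holds.

A *branch-and-cut tree* starts from (1)–(3). Each inner node branches on one variable $z$, imposing $z\le t$ in one child and $z\ge t+1$ in the other, for an integer $t$. Cuts may be added at any node and remain in force in its subtree. A *cut* is any linear inequality in the variables of one arc that holds for all points of $X$ respecting the current bounds on these variables.

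The tree *proves the bound* $Z$ if no leaf has an integer solution of cost below $Z$. Since leaves are judged by their integer solutions, general-purpose cuts that remove no integer solution of the current model are available at no charge.

**Theorem 5.1** *Fix $|W|\ge3$. For every large $n$, there is a CND instance with $n$ commodities, $O(\sqrt n)$ nodes, arc costs in $\{0,1,3\}$ and optimum 3, for which every branch-and-cut tree proving a bound greater than 2 contains at least $2^{n-O(\sqrt n\log n)}$ cuts.*

**Proof.** We use the construction of Section 3.2, with $d=\lfloor\sqrt n\rfloor$ and with $r$ the largest integer such that $2rd+(|W|+1)d+2\le n$.

The nodes are $u$, $v$, and $s_j,s'_j,t_j$ for $j=1,\dots,d$. The arc $uv$ has cost 1. The arcs $s_ju$, $vt_j$, $s_js'_j$ and $s'_jt_j$ have cost 0. The reverse of each of these arcs, including $vu$, has cost 3.

The keys and blockers go from $u$ to $v$, and the commodities of $G_j$ go from $s_j$ to $t_j$. For each $j$, we add $|W|$ commodities from $s'_j$ to $t_j$. One has demand $C-ra_j$ and the others have demand $C$. Finally, we pad the instance with $O(\sqrt n)$ commodities of demand 1 from $s_1$ to $u$.

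A solution of cost at most 2 uses no reverse arc. The added commodities then leave room on $s'_jt_j$ for at most $r$ commodities of $G_j$. So the commodities on $uv$ include a balanced set and need three modules, by Lemma 3.2. The optimum is therefore at least 3.

Conversely, let $S$ be balanced. Route $S$ through $uv$, each $G_j\setminus S$ through $s'_j$, and every other commodity on its direct arc. With three modules on $uv$ and the least possible number on every other arc, this is a feasible design of cost 3. Let $\xi_S$ be obtained from this design by lowering $y_{uv}$ to 2. Then $\xi_S$ has cost 2 and satisfies (1)–(3). Its restriction to every arc other than $uv$ lies in $X$.

Consider a tree proving a bound greater than 2. Each $\xi_S$ follows the branchings to a leaf, so it must violate a cut added along its path. This cut can only concern $uv$. Assign $S$ to it.

Suppose that $S$ and $S'$ are assigned to the same cut and differ in at least $\ell$ groups. Take $U,U'$ from Lemma 3.3. Both agree with $S$ and $S'$ wherever these two sets agree. So $(\chi^U,2)$ and $(\chi^{U'},2)$ are points of $X$ that respect the bounds at the node of the cut, and they satisfy it. Their midpoint is also the midpoint of the two violating points $(\chi^S,2)$ and $(\chi^{S'},2)$, a contradiction.

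Each cut is thus assigned at most $2^d\beta^\ell$ of the $\beta^d$ balanced sets. Estimate (7) completes the proof. □

The limit on the number of modules serves only to make the gap $3/2$. Without it, keep only the added commodity of demand $C-ra_j$ on each arc $s'_jt_j$. Give these arcs cost 1 and the reverse arcs cost $d+3$. A solution of cost at most $d+2$ then has one module on each $s'_jt_j$ and two on $uv$. The same proof shows that the optimum is $d+3$, and that $2^{n-O(\sqrt n\log n)}$ cuts are needed to prove a bound above $d+2$.

All these bounds concern the worst case, so they are consistent with the experiments of [2]. They do not cover additional variables, branching on sums of variables, cuts that link several arcs, or symmetry breaking that discards feasible designs. They do show that no new class of valid inequalities for $Q$ can by itself improve the worst-case ratio of (6) with fewer than $2^{n-o(n)}$ cuts.
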